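# Knowing Roughly What Doesn't Matter:

Claude

*Autonomous unpublished manuscript*

## Sharp Thresholds for Learning from Unreliable Omissions

**Abstract**

Greiner, Grove and Kogan showed that decision trees and DNF formulae are PAC-learnable when a teacher omits from each example the attributes not needed to classify it. For general DNF, their polynomial-time guarantees let the teacher hide a relevant value (with probability $\mu$) or reveal an irrelevant one (with probability $\nu$) only at rates that vanish as the number of attributes grows. We determine which *constant* rates can be tolerated. With known rates, DNF is learnable in polynomial time, from positive examples alone, whenever $\mu+\nu<1$. Whenever $\mu+\nu>1$, exponentially many examples are necessary. For formulae in which no term contains another, learning becomes possible again beyond the line $\mu+\nu=1$, up to a second sharp threshold at $2\mu+\nu=2$. Below the first threshold, decision trees can be learned without knowing the rates, in time polynomial in $1/(1-\mu-\nu)$ for $\mu$ bounded away from 1.

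**Keywords:** blocked attributes, attribute degradation, DNF, decision trees, PAC learning, population recovery

# 1 Introduction

Suppose a student wants to reconstruct a doctor's diagnostic rules from a hospital's files. If each file lists exactly the findings that justified its diagnosis, the student can simply copy the rules down. Real files are less tidy. Perhaps a third of the decisive results were never entered, while a third of the unnecessary tests were run and recorded anyway. When there are many tests, no file will display a rule correctly. A decisive result is still more likely to be recorded than an idle one, and we ask whether this tendency is enough.

Greiner, Grove and Kogan [GGK97] formalized the problem. In their model a *blocker* removes the attributes that the target classifier did not need. Their main theorems say that decision trees and DNF formulae are PAC-learnable from such examples. They also consider a *degrader*, which hides each relevant attribute with probability $\mu$ and restores each irrelevant one with probability $\nu$. They handle rates that tend to zero with the number $n$ of attributes, and observe that at $\mu=\nu=1/2$ the relevance information is gone.

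This paper shows that their conclusion holds for all known constant rates with $\mu+\nu<1$, and that this threshold is sharp. The table summarizes the results for known constant rates common to all attributes, with $\mu<1$.

| Rates | Arbitrary DNF | Irredundant DNF and decision trees |
|---|---|---|
| $\nu<1-\mu$ | polynomial time | polynomial time |
| $1-\mu<\nu<2(1-\mu)$ | exponentially many examples | polynomial time |
| $\nu\ge 2(1-\mu)$ and $\mu>1/2$ | exponentially many examples | exponentially many examples |

The lower bounds are unconditional. On the line $\nu=1-\mu$ the omissions are independent of relevance, so by the argument of [GGK97, Proposition 5] learning is at least as hard as in the standard PAC model.

Section 2 gives the definitions, and Section 3 presents the algorithms for $\mu+\nu<1$. Section 4 treats the remaining rates and asks how much the learner must know about them. All proofs appear in the Appendix. We first compare these results with earlier ones.

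**Motivation and Related Work:** Without relevance information, DNF formulae and decision trees are hard to learn under complexity assumptions [DSS16, Var26]. It therefore matters how accurate that information has to be.

The best previous answers that we know are those of [GGK97]. Their Theorems 6 and 7 allow one kind of error, at rate $O(\ln n/n)$. Their Theorem 8 allows constant $\mu$ when $\nu=0$ and all terms have logarithmic length. Their Theorem 9 allows both kinds of error on positive examples, at rate $n^{-1/k}/8$. Its sample size has exponent $2k+1$, and it needs negative examples that lose relevant values at only an inverse-polynomial rate. These theorems assume just upper bounds on the rates, whereas our main DNF theorem assumes the rates themselves. Section 4.3 shows that upper bounds alone cannot suffice in general at constant rates.

Later models with informative omissions or explanations include unspecified attribute values [GKS03] and discriminative feature feedback [DDRS18]. The robust version of the latter [DS20] charges for each round in which the teacher errs. In our setting the teacher may err on nearly every example.

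The closest technical work concerns *population recovery*, the estimation of a distribution on strings from corrupted samples [DRWY12, WY12]. Dvir *et al.* [DRWY12] introduced it to learn DNF from random restrictions of the formula. Moitra and Saks [MS13] solved the version with erasures in polynomial time, and sharp bounds appear in [PSW17, DOS20]. De, Saks and Tang [DST16], building on [WY12, LZ15], solved the version with bit flips for distributions of small support. We use their theorem as a subroutine. We also use the smoothed estimators of [OSW16, PSW17] and the branch-and-prune search of [GL89, DRWY12].

These results do not directly give a learner. A wrongly revealed attribute shows its value in the underlying instance, and those values have an arbitrary distribution of possibly exponential support. In fact the distribution of terms is not determined by the data (Section 3.2). Our contribution is a way to find and certify terms despite this ambiguity, and a determination of when the ambiguity prevents learning.

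# 2 Framework

An instance $x\in\{0,1\}^n$ is drawn from an unknown distribution $P$ and labeled $T$ or $F$ by the target. We write a term as a vector $t\in\{0,1,*\}^n$ and call $\mathrm{var}(t)=\{i:t_i\ne *\}$ its *mask*. A term $\alpha$ *contains* $t$, written $t\subseteq\alpha$, if every literal of $t$ occurs in $\alpha$. Two terms *contradict* each other if some variable occurs in them with opposite signs.

**Model of Blocking and Degradation:** We use the two blockers of [GGK97].

- In the $B^{(DT)}$ model, the unblocked attributes are those tested on the path of $x$ through the target tree.
- In the $B^{(DNF)}$ model, the blocker handles a positive instance by choosing a satisfied term of the target and leaving exactly its variables unblocked. The choice follows a fixed, possibly randomized, rule. On a negative instance, it may leave unblocked any set of values that contradicts every term.

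In both models, $t$ denotes the term formed by the unblocked values.

**Definition 1 (Attribute degradation [GGK97])** *The learner sees the label and a vector $y\in\{0,1,*\}^n$. Given $x$ and $t$, the coordinates of $y$ are independent and $y_i\in\{x_i,*\}$. The value $x_i$ is shown with probability $1-\mu_i$ if $i\in\mathrm{var}(t)$, and with probability $\nu_i$ otherwise.*

The rates are *common* if they do not depend on $i$. Except in Theorem 7, they are the same for both labels.

**Performance Criterion:** An algorithm PAC-learns a class if, for every target in the class, every $P$ and every permitted blocker, it returns with probability at least $1-\delta$ a hypothesis of error at most $\epsilon$. Here $\epsilon,\delta\in(0,1)$, and error is measured on complete instances drawn from $P$.

**Notation:** $\mathcal{DT}_{n,s}$ is the class of decision trees with at most $s$ leaves. We may assume that no path tests a variable twice. $\mathcal{DNF}_{n,s}$ is the class of DNF formulae with at most $s$ terms. A formula is *irredundant* if none of its terms contains another. We put
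$$a_i=1-\mu_i,\qquad b_i=\nu_i,\qquad \rho_i=b_i/a_i .$$
The two thresholds are thus $\rho_i=1$ and $\rho_i=2$.

For a DNF target, $\pi(t)$ is the probability that the blocker chooses $t$, given that the instance is positive. In the analysis of the DNF algorithms, all expectations are likewise conditioned on a positive label.

# 3 Learning Decision Trees and DNFs: Constant Degradation

Both algorithms measure how well an example agrees with a proposed term $\alpha$. For $i\in\mathrm{var}(\alpha)$, define
$$z_i=\begin{cases}0&\text{if }x_i=\alpha_i,\\ 1&\text{if }x_i\ne\alpha_i\text{ and }i\in \mathrm{var}(t),\\ \rho_i&\text{if }x_i\ne\alpha_i\text{ and }i\notin \mathrm{var}(t),\end{cases}
\qquad\text{and let}\qquad w_\alpha=\prod_{i\in \mathrm{var}(\alpha)}(1-z_i). \tag{1}$$
Three properties follow from the definition.

- **(W1)** If $x$ satisfies $\alpha$, then $w_\alpha=1$.
- **(W2)** If $t$ contradicts $\alpha$, then $w_\alpha=0$.
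- **(W3)** If all $\rho_i\le2$, then $|w_\alpha|\le1$. If all $\rho_i\le1$, then $0\le w_\alpha\le w_{\alpha'}$ whenever $\alpha'\subseteq\alpha$.

The learner cannot observe $w_\alpha$. However, $y_i$ visibly conflicts with $\alpha_i$ with probability exactly $a_iz_i$. Lemma A.1 turns a count of these conflicts into a bounded, nearly unbiased estimate of $w_\alpha$.

## 3.1 Learning Decision Trees

The BUILD-DT algorithm of [GGK97] splits on an attribute that is never blocked. We instead split on one that is shown as often as a relevant attribute should be, when examples are weighted by $w_\alpha$.

Suppose that all $a_i$ equal one number $a$. For a label $\ell$ and an attribute $j\notin\mathrm{var}(\alpha)$, let
$$L_\ell(\alpha)=E\big[w_\alpha\mathbf 1(\text{label}\ne\ell)\big],\qquad D_j(\alpha)=E\big[w_\alpha\,(a-\mathbf 1(y_j\ne *))\big].$$
Set $\theta=\epsilon/(4s^2)$ and $\tau=\gamma\theta/(4s)$, where $\gamma$ is the gap in Theorem 1. The learner calls GROW-DT (Figure 1) on the empty term. It then removes the void leaves, repeatedly replacing the parent of a void leaf by its other subtree.

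```
Algorithm GROW-DT( α : term ): tree
  Estimate L_T(α), L_F(α) and every D_j(α) to within τ
  If the estimates of L_T and L_F sum to at most θ, Return a void leaf
  If the estimate of some L_ℓ is at most τ, Return a leaf labeled ℓ
  Let j be any attribute whose estimated D_j is at most τ
  Return a node testing x_j, with subtrees
      GROW-DT( α ∧ ¬x_j ) and GROW-DT( α ∧ x_j )
End GROW-DT
```

Figure 1: Learning a decision tree from degraded examples

**Theorem 1** *Suppose that $\mu_i=\mu$ and $\mu+\nu_i\le1-\gamma$ for all $i$, where $\gamma>0$. Given only $n,s,\gamma,\epsilon,\delta$, this algorithm PAC-learns $\mathcal{DT}_{n,s}$ in the $B^{(DT)}$ model and returns a tree with at most $s$ leaves. Its running time is polynomial in $n$, $\ln(1/\delta)$ and $(2s/(\epsilon\gamma))^{1/(1-\mu)}$.*

The exponent does not depend on $\gamma$. For example, it is enough that relevant attributes are shown with probability $1/2$ and irrelevant ones with probability $1/2-1/n$.

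## 3.2 Learning DNF Formulae

Our main result is the following.

**Theorem 2** *Fix $\gamma>0$. Suppose that the rates are known and that $\mu_i+\nu_i\le1-\gamma$ for all $i$. Then* ROBUST-DNF *(Figure 2) PAC-learns $\mathcal{DNF}_{n,s}$ in the $B^{(DNF)}$ model, in time polynomial in $n$, $s$, $1/\epsilon$ and $\ln(1/\delta)$. It uses only positive examples. With probability at least $1-\delta$, its output is a DNF formula with $O(s\ln\frac{2s}{\epsilon\delta})$ terms that implies the target.*

The degree of the polynomial and the constant in the size bound depend on $\gamma$.

To see the difficulty, consider one attribute with value $c\in\{0,1\}$. Let $R_c$ be the distribution of its observation when it is relevant, and $I_c$ the distribution when it is irrelevant. These show $c$ with probabilities $a$ and $b$ respectively, and show $*$ otherwise. Hence
$$\rho R_1+I_0=\rho R_0+I_1. \tag{2}$$
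A mixture in which the attribute matters only when it equals 1 can therefore look exactly like one in which it matters only when it equals 0. We cannot expect to identify the terms. The algorithm first lists candidates, and then keeps those that it can certify as implicants.

**Finding Candidates:** The positions shown in $y$ form a noisy copy of the mask of $t$, so [DST16] finds the frequent masks. To fill in the values on a mask $S$, we use the following quantity, for $J\subseteq S$ and $\sigma\in\{0,1\}^J$:
$$m_{S,J}(\sigma)=E\Big[\mathbf 1\big(S\setminus J\subseteq \mathrm{var}(t)\subseteq S\big)\;\mathbf 1(x_J=\sigma)\prod_{i\in J\setminus \mathrm{var}(t)}\rho_i\Big]. \tag{3}$$
The factors $\rho_i$ make (3) insensitive to the ambiguity (2). We estimate it by reading values from a random half of $J$ and using the other attributes only as evidence about the mask.

**Certifying Candidates:** For a candidate $\alpha$, let
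$$G(\alpha)=E\big[\mathbf 1(\mathrm{var}(t)\subseteq \mathrm{var}(\alpha))\,w_\alpha\big]. \tag{4}$$
By (W2), only terms contained in $\alpha$ contribute. So $G(\alpha)\ne0$ proves that $\alpha$ implies the target, without any negative examples.

```
Algorithm FIND-TERMS( θ ): list of terms
  Let k = ⌈log2(2s)⌉
  Find at most s masks, including every mask of probability at least θ
  For each of these masks S, repeat ⌈log2(4s/δ)⌉ times:
    Put each element of S into W1 or W2 by a fair coin
    For W = W1, W2:
      Start with J = {} and the empty assignment
      For each attribute of W in turn:
        Add it to J, and extend each surviving assignment in both ways
        Estimate m_{S,J}(σ) to within θ/4 for each extension σ
        Keep those whose estimate is at least 3θ/4
        If more than 2γ^(-k)/θ survive, abandon this repetition
    List every term made of a survivor on W1 and a survivor on W2
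End FIND-TERMS

Algorithm SCREEN( θ ): list of terms
  Estimate G(α) to within θ/4 for each α in FIND-TERMS( θ )
  Return those α whose estimate is at least 3θ/4
End SCREEN

Algorithm ROBUST-DNF: formula
  Let H1 = SCREEN( ε/s ) and H2 = SCREEN( ε/(2s²) )
  While H1 is not empty:
    Select the member of H2 contained in the most members of H1
    Delete those members from H1
  Return the disjunction of the selected terms
End ROBUST-DNF
```

Figure 2: Learning a DNF formula from degraded positive examples

# 4 Extensions: Lower Bounds, Irredundant Formulae, Unknown Rates

## 4.1 The Threshold Is Sharp

When $\mu+\nu>1$, relevant attributes are shown less often than irrelevant ones. This is still informative, and the masks can still be recovered. But (2) can now be applied along a chain of attributes with geometrically decreasing weights, which conceals the label of an instance of constant probability.

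**Theorem 3** *Let the rates be common and known, with $\mu<1$ and $\mu+\nu>1$, so that $\rho=\nu/(1-\mu)>1$. Any algorithm that PAC-learns $\mathcal{DNF}_{2k,k+1}$ with $\delta=1/3$ and $\epsilon<(1-1/\rho)/2$ needs at least $\rho^k/3$ examples.*

The bound applies to learners that use both labels and have unlimited running time.

## 4.2 Irredundant Formulae

The construction behind Theorem 3 uses terms that contain one another. Without such terms, $G(t)=\pi(t)$ for every term $t$, even if $w_\alpha$ can be negative. This moves the threshold.

**Theorem 4** *Fix $\gamma>0$. Suppose that the rates are known and that, for all $i$,*
$$|1-\mu_i-\nu_i|\ge\gamma\qquad\text{and}\qquad 2\mu_i+\nu_i\le2-\gamma .$$
*Then the irredundant formulae in $\mathcal{DNF}_{n,s}$ are PAC-learnable from positive examples, in time polynomial in $n$, $s$, $1/\epsilon$ and $\ln(1/\delta)$. With probability at least $1-\delta$, every term of the hypothesis is a term of the target.*

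The positive paths of a decision tree form an irredundant formula, so this theorem also learns trees, with a DNF hypothesis. The second threshold is sharp for both classes.

**Theorem 5** *Let the rates be common and known, with $1/2<\mu<1$ and $2\mu+\nu\ge2$. Any algorithm that PAC-learns $\mathcal{DT}_{2k,(k+1)^2}$, or the irredundant formulae in $\mathcal{DNF}_{2k,k+1}$, with $\delta=1/3$ and $\epsilon<1/(k+1)$ needs at least $(2-2\mu)^{-k}/3$ examples.*

## 4.3 Unknown Rates

The rates in Theorem 2 cannot be replaced by constant upper bounds on them.

**Proposition 6** *Let $0<\mu<1$. An algorithm that is told only that $\mu_i\le\mu$ and $\nu_i=0$ cannot PAC-learn $\mathcal{DNF}_{2,2}$ with $\epsilon<\mu/2$ and $\delta<1/2$, from any number of examples.*

The example uses a redundant formula, a case that the proof of [GGK97, Theorem 7] sets aside.

Common rates, on the other hand, need not be known if the negative examples are nearly intact. The next result makes the same kind of assumption about negative examples as [GGK97, Theorem 9]. For common rates, it replaces their bound $n^{-1/k}/8$ by almost arbitrary constants.

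**Theorem 7** *Fix $\gamma>0$. Suppose that positive examples are degraded at unknown common rates with $\mu\le1-\gamma$ and $|1-\mu-\nu|\ge\gamma$. There is a polynomial $M(n,s,1/\epsilon,1/\delta)$ such that $\mathcal{DNF}_{n,s}$ is PAC-learnable in time polynomial in these four parameters, provided each unblocked attribute of a negative example is hidden with probability at most $1/M$. Blocked attributes of negative examples may be revealed at any rates.*

# 5 Conclusion

Omissions can be very unreliable and still make DNF learnable. When the rates are known, any constant preference for showing relevant attributes is enough. The opposite preference forces exponentially many examples for arbitrary formulae. For irredundant formulae it does so only once irrelevant attributes are shown at least twice as often as relevant ones.

Two questions remain open. Our DNF algorithms have large exponents, polynomial in $1/\gamma$, and we have not determined the best ones. We also do not know whether decision trees can be learned in polynomial time when the $\mu_i$ are unknown and differ between attributes.

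# A Proofs

We estimate means by Hoeffding's inequality: $O(\Lambda^2\eta^{-2}\ln(2/\delta))$ samples of a variable bounded by $\Lambda$ in absolute value give its mean to within $\eta$, with probability $1-\delta$. Each estimate uses fresh examples, and real numbers are computed to polynomially many bits. An algorithm that gets stuck or exceeds its time bound, which happens only after an inaccurate estimate, halts with an arbitrary answer.

We also use the following published result.

**Proposition ([DST16, Theorem 1.1]).** *Fix $\kappa\in(0,1]$. Let $\mathcal D$ be an unknown distribution on $\{0,1\}^n$ supported on at most $K$ strings. Suppose we receive samples from $\mathcal D$ with each bit independently flipped with probability $(1-\kappa)/2$. In time $\mathrm{poly}(n,(K/\eta)^{\tilde O(1/\kappa^4)})$ we can output, with high probability, a list of strings and estimates that gives every probability $\mathcal D(z)$ to within $\eta$. Unlisted strings have estimate zero.*

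Taking medians over $O(\ln(2/\delta))$ runs makes the failure probability at most $\delta$.

The estimator in our first lemma uses the smoothing idea of [OSW16], which [PSW17] applied to erasures. The passage to vertical lines in the complex plane also appears in [PSW17, DOS20]. Those papers treat $z_i\in\{0,1\}$. We need fractional values up to nearly 2, so we give a proof.

**Lemma A.1.** *Let $p,\kappa\in(0,1]$ and $\eta\in(0,1)$. Let $Y$ be Poisson with mean $\lambda=(2/\kappa)\ln(1/(\kappa\eta))$, and define*
$$v(N)=\sum_{j=0}^N\binom Nj(-1/p)^j\Pr(Y>j).$$
*Then $|v(N)|\le(\kappa\eta)^{-2/(p\kappa)}$ for every $N$. If $N$ is a finite sum of independent Bernoulli variables with means $pz_i$, where $0\le z_i\le2-\kappa$, then*
$$\Big|E\,v(N)-\prod_i(1-z_i)\Big|\le\eta .$$

**Proof:** For a polynomial $Q$ and a real $r>0$ with $r\ne1$, put
$$\mathcal I_r(Q)=\frac1{2\pi\mathrm i}\int_{r-\mathrm i\infty}^{r+\mathrm i\infty}Q(1/u)\,\frac{e^{\lambda(u-1)}}{u(u-1)}\,du .$$
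If $r\ge1/2$, then $|u|\ge|u-1|$ on the line of integration. The integral of $|u-1|^{-2}$ along that line is $\pi/|r-1|$, so
$$|\mathcal I_r(Q)|\le\frac{e^{\lambda(r-1)}}{2|r-1|}\ \sup_{\mathrm{Re}\,u=r}|Q(1/u)|. \tag{5}$$
Note also that $|1-z/u|\le1$ whenever $0\le z\le2\,\mathrm{Re}\,u$.

Take $r=1+1/p$. On this line $u^{-j-1}(u-1)^{-1}=\sum_{l>j}u^{-l-1}$, and the series may be integrated term by term. The inverse Laplace transform of $u^{-l-1}$ at $\lambda$ is $\lambda^l/l!$. Therefore $\mathcal I_r(\zeta^j)=\Pr(Y>j)$, where $\zeta$ is the variable of the polynomial, and so $v(N)=\mathcal I_r((1-\zeta/p)^N)$. By (5), $|v(N)|\le e^{\lambda/p}$, which is the first claim.

Independence gives $E(1-\zeta/p)^N=\prod_i(1-\zeta z_i)$. Call this polynomial $Q$, so that $E\,v(N)=\mathcal I_r(Q)$. Move the line of integration to $\mathrm{Re}\,u=1-\kappa/2$. Between the two lines the integrand is $O(|u|^{-2})$ at infinity, and its only pole is at $u=1$. Thus
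$$E\,v(N)=Q(1)+\mathcal I_{1-\kappa/2}(Q).$$
On the new line $|Q(1/u)|\le1$. By (5), the last term has absolute value at most $e^{-\lambda\kappa/2}/\kappa=\eta$. ∎

**Proof of Theorem 1:** Assume first that all estimates are accurate to within $\tau$. Since $w_\alpha$ is a nonnegative function of $(x,t)$,
$$D_j(\alpha)=(a-b_j)\,E\big[w_\alpha\mathbf 1(j\notin\mathrm{var}(t))\big]\ \ge\ \gamma\,E\big[w_\alpha\mathbf 1(j\notin\mathrm{var}(t))\big]. \tag{6}$$

*The algorithm never gets stuck.* Follow the values of $\alpha$ down the target tree until reaching either a leaf or a test of some $j\notin\mathrm{var}(\alpha)$. By (W2), every instance with $w_\alpha>0$ reaches that node. If it is a leaf labeled $\ell$, then $L_\ell(\alpha)=0$. Otherwise $D_j(\alpha)=0$. This holds whatever choices were made earlier.

*Every non-void node $\alpha$ is contained in the term of some target path.* We use induction on depth, the root being trivial. A target path has at most $s-1$ tests, so the claim for the parent gives $|\mathrm{var}(\alpha)|\le s$. Each $i\in\mathrm{var}(\alpha)$ was chosen at an ancestor $\alpha'$ with $D_i(\alpha')\le2\tau$. By (W3) and (6),
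$$E\big[w_\alpha\mathbf 1(\mathrm{var}(\alpha)\not\subseteq\mathrm{var}(t))\big]\le 2s\tau/\gamma=\theta/2 .$$
As $\alpha$ is not void, $E\,w_\alpha=L_T(\alpha)+L_F(\alpha)>\theta-2\tau\ge\theta/2$. So some instance has $w_\alpha>0$ and $\mathrm{var}(\alpha)\subseteq\mathrm{var}(t)$. By (W2), its path contains $\alpha$.

*Size and error.* Distinct nodes of equal depth contradict each other, so no target path contains two of them. There are therefore at most $s$ non-void nodes at each depth $0,\dots,s-1$. The tree has at most $s^2$ internal nodes and at most $2s^2$ leaves.

By (W1) and (W3), a void leaf is reached with probability at most $\theta+2\tau\le2\theta$, and a labeled leaf contributes error at most $2\tau\le2\theta$. Counting every visit to a void leaf as an error, the total is at most $4s^2\theta=\epsilon$. Removing the void leaves affects only instances already counted. The remaining leaves were pairwise contradictory non-void nodes, so there are at most $s$ of them.

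*Obtaining the estimates.* At the root $w_\alpha=1$, so $L_T$ and $L_F$ are estimated directly. If the target is a single leaf, the algorithm stops there.

Otherwise the target's root attribute is shown with probability $a\ge\gamma$, and no attribute is shown with greater probability. The largest empirical frequency thus gives an estimate $\hat a$ with $|\hat a-a|\le\gamma\tau/(12s)$.

Let $N$ count the $i\in\mathrm{var}(\alpha)$ with $y_i=1-\alpha_i$. Given $x$, it is a sum of independent Bernoulli variables with means $\hat az_i'$, where $z_i'=z_ia/\hat a\le3/2$ and $|z_i'-z_i|\le\tau/(6s)$. All factors $1-z_i$ and $1-z_i'$ lie in $[-1,1]$, so $\prod_i(1-z_i')$ is within $\tau/6$ of $w_\alpha$.

Apply Lemma A.1 with $p=\hat a$, $\kappa=1/2$ and $\eta=\tau/4$. Given $x$, the observation $y_j$ is independent of $N$. Hence
$$v(N)\,\mathbf 1(\text{label}\ne\ell)\qquad\text{and}\qquad v(N)\,\big(\hat a-\mathbf 1(y_j\ne*)\big)$$
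estimate $L_\ell(\alpha)$ and $D_j(\alpha)$ with bias at most $\tau/4+\tau/6+\tau/12=\tau/2$. Both are bounded by $(8/\tau)^{6/a}$. Hoeffding's inequality and a union bound over $O(ns^2)$ estimates complete the proof. ∎

We now turn to DNF. In the next three lemmas $\gamma$ is fixed, the rates are known, and
$$a_i\ge\gamma,\qquad |a_i-b_i|\ge\gamma\qquad\text{for all } i. \tag{7}$$

We may assume a supply of positive examples. If $m$ are needed, draw $O((m+\ln(2/\delta))/\epsilon)$ examples, and return the constant $F$ if fewer than $m$ are positive. When positive instances have probability above $\epsilon$, this happens with probability at most $\delta/2$. Otherwise $F$ is an acceptable answer.

**Lemma A.2.** *The following tasks can be done with failure probability $\delta$, in time polynomial in $n$, $s$, $1/\eta$ and $\ln(1/\delta)$.*

1. *List at most $s$ masks, including every mask of probability at least $\eta$.*
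2. *Given $V\subseteq\{1,\dots,n\}$ and efficiently computable functions $f,g$ with values in $[-1,1]$, estimate $E[f(\mathrm{var}(t)\setminus V)\,g(y_V)]$ to within $\eta$. The function $g$ may be randomized.*

**Proof:** Put $\kappa=\gamma/2$. Convert each $y_i$, independently, to a bit that equals 1 with probability
$$\frac12+\kappa\,\frac{\mathbf 1(y_i\ne*)-(a_i+b_i)/2}{a_i-b_i}.$$
By (7) this number lies in $[0,1]$. Its mean is $(1+\kappa)/2$ if $i\in\mathrm{var}(t)$ and $(1-\kappa)/2$ otherwise. The converted string is thus the indicator vector of $\mathrm{var}(t)$ with independent flips of probability $(1-\kappa)/2$.

For the first task, apply [DST16] with accuracy $\eta/3$ and keep the masks whose estimates are at least $2\eta/3$. All of these have positive probability, so there are at most $s$.

For the second, draw a sign $\chi\in\{-1,1\}$ with mean $g(y_V)$. The pair $(\mathrm{var}(t)\setminus V,\chi)$ takes at most $2s$ values. Conditioning on $x$, $t$, $y_V$ and $\chi$ leaves the flips outside $V$ independent, with unchanged probabilities. We therefore obtain a noisy sample of the pair by converting the coordinates outside $V$ and flipping $\chi$ with probability $(1-\kappa)/2$.

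Apply [DST16] with accuracy $\eta/(4s)$, and discard all estimates that are at most $\eta/(4s)$. Only support points remain, and the total absolute error is at most $2s\cdot\eta/(2s)=\eta$. This gives $E[f\chi]=E[fg]$ to within $\eta$. ∎

By rescaling, the second part applies to any polynomially bounded $f$ and $g$.

**Lemma A.3.** FIND-TERMS$(\theta)$ *runs in time polynomial in $n$, $s$, $1/\theta$ and $\ln(1/\delta)$, and lists at most $\mathrm{poly}(s/\theta)\ln(2/\delta)$ terms. With probability at least $1-\delta$, the list includes every target term $t$ with $\pi(t)\ge\theta$.*

**Proof:** Fix a mask $S$ and let $k=\lceil\log_2 2s\rceil$. Call $J\subseteq S$ *thin* if every target term $t$ with $S\setminus J\subseteq\mathrm{var}(t)\subseteq S$ satisfies $|S\setminus\mathrm{var}(t)|\le k$. Subsets of a thin set are thin.

A given set of more than $k$ attributes falls entirely in $W_1$ with probability at most $2^{-k-1}\le1/(4s)$, and likewise for $W_2$. So both halves are thin with probability at least $1/2$. Except with probability $\delta/4$, every listed mask has a repetition in which both halves are thin.

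*Estimating (3) for thin $J$.* Let $v$ be given by Lemma A.1 with $p=\gamma/2$, $\kappa=1$ and $\eta=\theta\gamma^k/12$. Choose $V\subseteq J$ uniformly at random. Let $N$ count the $i\in V$ with $y_i=1-\sigma_i$, where each is counted independently with probability $\gamma/a_i$. For a set $U$ disjoint from $V$, put
$$f_V(U)=\prod_{i\in J\setminus(V\cup U)}(2\rho_i-1)$$
if $S\setminus J\subseteq U\subseteq S$ and the product has at most $k$ factors. Put $f_V(U)=0$ otherwise. As $\rho_i\le1/\gamma$, we have $|f_V|\le(2/\gamma)^k$.

Fix $(x,t)$ and take $U=\mathrm{var}(t)\setminus V$. Unless $S\setminus J\subseteq\mathrm{var}(t)\subseteq S$, the value $f_V(U)$ is zero for every $V$. If these inclusions hold, thinness ensures that there are at most $k$ factors. Then $E[f_V(U)\,\zeta^N\mid x,t]$, averaged over $V$ as well, is a product over $i\in J$.

Write $e_i=\mathbf 1(x_i\ne\sigma_i)$. An attribute $i\in\mathrm{var}(t)$ contributes the factor
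$$\tfrac12+\tfrac12(1-\gamma e_i+\gamma e_i\zeta)=1-pe_i+pe_i\zeta .$$
An attribute $i\notin\mathrm{var}(t)$ contributes
$$\tfrac12(2\rho_i-1)+\tfrac12(1-\gamma\rho_ie_i+\gamma\rho_ie_i\zeta)=\rho_i\,(1-pe_i+pe_i\zeta).$$
Comparing coefficients of the powers of $\zeta$ gives
$$E[f_V(U)\,v(N)\mid x,t]=\Big(\prod_{i\in J\setminus\mathrm{var}(t)}\rho_i\Big)\,E\,v(N'),$$
where $N'$ is a sum of independent Bernoulli variables with means $pe_i$, for $i\in J$.

By Lemma A.1, $E\,v(N')$ is within $\eta$ of $\mathbf 1(x_J=\sigma)$. The product of the $\rho_i$ is at most $\gamma^{-k}$. Therefore $E[f_V(U)v(N)]$ is within $\theta/12$ of $m_{S,J}(\sigma)$.

The variable $f_V(U)v(N)$ is bounded by $(2/\gamma)^k\eta^{-4/\gamma}$, a polynomial in $s/\theta$. For each fixed $V$, Lemma A.2 estimates its mean to within $\theta/12$. Averaging over polynomially many independent choices of $V$ adds an error of at most $\theta/12$. This gives the required accuracy $\theta/4$. The algorithm runs this procedure for every $J$, and we use its accuracy only when $J$ is thin.

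*The search.* Consider a repetition with two thin halves. For each $J$ encountered, (3) gives $\sum_\sigma m_{S,J}(\sigma)\le\gamma^{-k}$. Every survivor has $m_{S,J}(\sigma)\ge\theta/2$, so the repetition is not abandoned.

Let $t$ be a target term with mask $S$ and $\pi(t)\ge\theta$. All contributions to (3) are nonnegative, so $m_{S,J}(t_J)\ge\theta$ for every $J$. Both halves of $t$ therefore survive, and $t$ is listed.

Allow failure probability $\delta/4$ for finding the masks and $\delta/2$ for all other estimates together. The cap on survivors bounds the running time of every repetition. It also bounds the list size by $s\lceil\log_2(4s/\delta)\rceil(2\gamma^{-k}/\theta)^2$. ∎

**Lemma A.4.** *Assume also that $\rho_i\le2-\gamma$ for all $i$, and that either all $\rho_i\le1$ or the target is irredundant. Then* SCREEN$(\theta)$ *runs in time polynomial in $n$, $s$, $1/\theta$ and $\ln(1/\delta)$. With probability at least $1-\delta$:*

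1. *It returns every target term $t$ with $\pi(t)\ge\theta$.*
2. *Every term it returns contains a target term $t$ with $\pi(t)\ge\theta/(2s)$.*

**Proof:** Divide the failure probability equally between FIND-TERMS and the estimates of $G$.

To estimate $G(\alpha)$, let $V=\mathrm{var}(\alpha)$. Let $N$ count the $i\in V$ with $y_i=1-\alpha_i$, each independently with probability $\gamma/a_i$. Given $(x,t)$, the summands have means $\gamma z_i$, with $z_i\le2-\gamma$ as in (1). Lemma A.1, with $p=\kappa=\gamma$ and $\eta=\theta/8$, gives a polynomially bounded $v(N)$ whose conditional mean is within $\theta/8$ of $w_\alpha$. Now apply Lemma A.2 with $f(U)=\mathbf 1(U=\emptyset)$, $g=v(N)$ and accuracy $\theta/8$.

A term whose mask lies inside $\mathrm{var}(\alpha)$ either contradicts $\alpha$ or is contained in it. By (W2),
$$G(\alpha)=\sum_{t\subseteq\alpha}\pi(t)\,E[w_\alpha\mid t]. \tag{8}$$
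If $\alpha$ is itself a target term, its own summand is $\pi(\alpha)$, by (W1). The other summands are nonnegative if all $\rho_i\le1$, and absent if the target is irredundant. Together with Lemma A.3, this proves the first claim.

Every returned $\alpha$ has $G(\alpha)\ge\theta/2$. By (8) and (W3), $\sum_{t\subseteq\alpha}\pi(t)\ge\theta/2$. There are at most $s$ summands, which proves the second claim. ∎

**Proof of Theorem 2:** The assumption $a_i-b_i\ge\gamma$ gives (7) and $\rho_i\le1$. Apply Lemma A.4 to both calls of SCREEN, each with failure probability $\delta/4$.

Every member of $H_1$ contains a target term with $\pi(t)\ge\epsilon/(2s^2)$, and all such terms lie in $H_2$. So at most $s$ members of $H_2$ suffice to delete all of $H_1$. Each greedy step therefore deletes at least a $1/s$ fraction of what remains. A nonempty $H_1$ is exhausted within $s(1+\ln|H_1|)$ steps, and Lemma A.3 gives the size bound.

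Each selected term contains a target term, so the hypothesis implies the target. Each target term with $\pi(t)\ge\epsilon/s$ starts in $H_1$, and so contains a selected term. A positive instance can thus be misclassified only if the blocker chooses for it a term with $\pi(t)<\epsilon/s$. This has probability at most $\epsilon$. ∎

The two lower bounds share a construction. Split $2k$ attributes into two blocks, $x_1,\dots,x_k$ and $x_1',\dots,x_k'$. Juxtaposition denotes a product of measures. A product of factors $R_c$ and $I_c$ specifies an instance and its unblocked attributes, and is also the distribution of the resulting observation.

Suppose that $A$ and $C$ are nonnegative combinations of such products on $k$ attributes, and that $A$ includes $R_1^k$ with coefficient 1. Let $Z\ge1$ be their combined mass. Consider two sources of examples:

| | Positive examples | Negative examples |
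|---|---|---|
| Source 1 | $A\,R_1^k/Z$ | $R_1^k\,C/Z$ |
| Source 2 | $C\,R_1^k/Z$ | $R_1^k\,A/Z$ |

**Lemma A.5.** *If both sources arise from targets in a class and permitted blockers, then PAC-learning that class with $\delta=1/3$ and $\epsilon<1/Z$ needs at least $1/(3\|A-C\|_1)$ examples.*

**Proof:** The all-ones instance has probability at least $1/Z$ under both sources. It is positive under the first and negative under the second. A successful learner must therefore label it $T$ with probability at least $2/3$ under the first source, and at most $1/3$ under the second.

The total variation distance between single labeled observations is $\|A-C\|_1/Z$. For $m$ examples it is at most $m\|A-C\|_1$, and this must be at least $1/3$. ∎

**Proof of Theorem 3:** Let $q=1/\rho<1$. Equation (2) says that $R_1-qI_1=R_0-qI_0$. Telescoping gives
$$R_1^k-(qI_1)^k=\sum_{j=1}^kR_1^{j-1}\,(R_0-qI_0)\,(qI_1)^{k-j}.$$
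Define
$$A=R_1^k+\sum_{j=1}^kq^{k-j+1}R_1^{j-1}I_0I_1^{k-j},\qquad C=\sum_{j=1}^kq^{k-j}R_1^{j-1}R_0I_1^{k-j}.$$
Then $A-C=q^kI_1^k$, so $\|A-C\|_1=q^k$. Each of $A$ and $C$ has mass at most $1/(1-q)$, so $1/Z\ge(1-q)/2$.

Write $\psi=x_1'\cdots x_k'$. The targets for the two sources are
$$\varphi_1=\bigvee_{j=0}^k x_1\cdots x_j\,\psi,\qquad \varphi_2=\bigvee_{j=1}^k x_1\cdots x_{j-1}\bar x_j\,\psi .$$
In each source, the unblocked values of a positive example form a term of its target. A negative example of Source 1 has an unblocked zero in the second block, which contradicts every term of $\varphi_1$. A negative example of Source 2 has its whole first block unblocked and equal to 1, which contradicts every term of $\varphi_2$. Both blockers are thus permitted, and Lemma A.5 applies. ∎

**Proof of Theorem 4:** We have $2a_i-b_i\ge\gamma$, so $\rho_i\le2-\gamma/a_i\le2-\gamma$. If $a_i>b_i$, then $a_i\ge\gamma$. Otherwise $2a_i\ge b_i+\gamma\ge a_i+2\gamma$. Hence (7) holds and Lemma A.4 applies.

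Form $H_1$ and $H_2$ as in Figure 2. Return the disjunction of those members of $H_1$ that properly contain no member of $H_2$.

A member of $H_1$ that is not a target term properly contains a target term lying in $H_2$, so it is dropped. A target term cannot properly contain a member of $H_2$, since it would then properly contain another target term. The hypothesis therefore consists of target terms, and includes all those with $\pi(t)\ge\epsilon/s$. Its error is at most $\epsilon$. ∎

The same proof covers the common rates $(\mu,\nu)=(1/2,1)$, the only point with $2\mu+\nu\ge2$ and $\mu\le1/2$. There $w_\alpha$ is exactly the conditional mean of $(-1)^N$, where $N$ counts all visible conflicts with $\alpha$. This estimator replaces $v(N)$ in Lemma A.4.

**Proof of Theorem 5:** Now $q=1/\rho\le1/2$. Put $\Delta=R_1-R_0=q(I_1-I_0)$, so that $\|\Delta\|_1=2-2\mu$. Telescoping gives
$$R_1^k-\Delta^k=\sum_{j=1}^kR_1^{j-1}R_0\,\Delta^{k-j}=\sum_{j=1}^k q^{k-j}R_1^{j-1}R_0\,(I_1-I_0)^{k-j}.$$
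Expand the last expression and group its products by sign, writing it as $C-C'$. Let $A=R_1^k+C'$. Then
$$\|A-C\|_1=\|\Delta^k\|_1=(2-2\mu)^k,\qquad Z=1+\sum_{j=1}^k(2q)^{k-j}\le k+1 .$$

Consider the tree that reads the first block up to its first zero, or to its end, and then does the same with the second block. It has $(k+1)^2$ leaves. In every product occurring in either source, the unblocked attributes are exactly those that this tree reads.

Label a leaf $T$ if the first block has a zero and the second has none. Label the all-ones leaf $T$ for Source 1 and $F$ for Source 2. Label all other leaves $F$. These two trees generate the two sources.

Their positive paths form irredundant formulae with at most $k+1$ terms, for which the path blocker is a permitted $B^{(DNF)}$ blocker. Lemma A.5 gives both claims. ∎

**Proof of Proposition 6:** Take the target $x_1\vee x_1x_2$ and the rates $(\mu_1,\mu_2)=(\mu,0)$. Let $x_1$ be uniform, and let $x_2=x_1$ with probability $1-\mu$, independently of $x_1$. The blocker always leaves $x_1$ unblocked, and leaves $x_2$ unblocked exactly when $x_2=x_1$. This is permitted for both labels.

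The learner sees a uniformly random label. Independently, each attribute is shown with probability $1-\mu$, and a shown value always agrees with the label. This distribution is unchanged if we exchange the roles of the two attributes throughout.

The instance $(1,0)$ has probability $\mu/2$ in both settings, and its labels in them are opposite. In one of the settings, the learner misclassifies it with probability at least $1/2$. ∎

**Proof of Theorem 7:** Consider FIND-TERMS$(\epsilon/(2s))$ with gap $\gamma/2$ and failure probability $\delta/8$. Let $m_0$ be a polynomial bound on the number of examples it uses, valid for all rates satisfying (7) with that gap.

Place a grid of mesh $\min\{\gamma/4,\ \delta/(8nm_0)\}$ on the square of possible rates $(\mu,\nu)$. Run FIND-TERMS, within its time bound, at every grid point that satisfies (7) with gap $\gamma/2$. The grid point nearest the true rates is among these.

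A sample of size $m_0$ at the true rates can be coupled with one at the nearest grid point so that they differ with probability at most $\delta/8$. Thus, except with probability $\delta/4$, the union of the lists includes every target term with $\pi(t)\ge\epsilon/(2s)$. Let $K$ be a polynomial bound on the size of this union.

We now filter with negative examples, following [GGK97]. Draw $m_1=\lceil(2K/\epsilon)\ln(8K/\delta)\rceil$ new examples. Keep a candidate only if the visible values of every negative example contradict it, and return the disjunction of the candidates kept.

Take $M\ge8nm_1/\delta$. Except with probability $\delta/8$, no unblocked value in these negative examples is hidden, so every listed target term is kept. Except with probability $\delta/8$, every candidate that is satisfied by negative instances of total probability above $\epsilon/(2K)$ meets such an instance in the sample, and is removed.

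False positives and false negatives then each have probability at most $\epsilon/2$. Including the step that collects positive examples, the failure probability is at most $\delta$. ∎
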